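\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep}
\setlist[enumerate,1]{label=(\alph*)}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Approximation Schemes for Parametric and Non-Parametric\\
Spanning Tree Interdiction on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

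\begin{document}
\maketitle

\begin{abstract}
In minimum spanning tree interdiction, edges are removed subject to a budget so that a minimum spanning tree of the remaining graph becomes as heavy as possible.
On general graphs, no constant guarantee better than $\frac12$ is possible under the Small Set Expansion Hypothesis, unless $\mathsf{P}=\mathsf{NP}$.
We prove that this barrier disappears on multigraphs that exclude a fixed minor, and in particular on planar multigraphs.
For arbitrary weights and interdiction costs, we give two deterministic polynomial time approximation schemes (PTAS) on these graphs.
The first maximizes the increase of the tree weight within a budget, and hence also the total weight if the weights are non-negative.
The second minimizes the cost of a prescribed increase. Its special case of two weights contains the minimum $k$-cut problem.
Both schemes rest on a theorem that splits an interdiction strategy into small, almost independent parts at all weight thresholds simultaneously.
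For every fixed number of parameters, we also obtain a PTAS for multi-parametric minimum spanning tree interdiction on these graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article is about the interdiction of graphic matroids.
Every edge of a graph has a weight and an interdiction cost.
An \emph{interdictor} deletes edges within a budget, and a \emph{follower} then buys a minimum spanning tree of what is left.
The interdictor wants this tree to be heavy.
With unit costs and budget $\ell$, the deleted edges are known as the $\ell$ most vital edges.

How well matroid interdiction can be solved depends strongly on the matroid.
With unit costs, partition matroids can be interdicted optimally in polynomial time \citep{WF24}, whereas the graphic case is $\mathsf{NP}$-hard \citep{FS99}.
For the graphic case, \citet{FS99} gave a logarithmic guarantee, \citet{Z15} the guarantee $\frac1{14}$, and \citet{LS17} the guarantee $\frac14$.
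Recently, \citet{LWWY26} reached $\frac12-\eps$.
They also showed that no constant above $\frac12$ can be achieved if the Small Set Expansion Hypothesis (SSEH) holds and $\mathsf{P}\neq\mathsf{NP}$; see \citet{M18} for the corresponding result on minimum $k$-cut.

These constant guarantees refer to the total weight of the follower's tree, part of which is paid even if nothing is deleted.
It is more demanding to approximate the \emph{increase} of the weight, or the cheapest way of causing a prescribed increase.
For these two objectives, \citet{ORS25} gave logarithmic guarantees.

In the parametric version of the problem, the weights are affine functions of a parameter vector, and a good strategy is required for every value of this vector.
\citet{HR24} solved the case of one parameter and fixed $\ell$ exactly.
For a fixed number of parameters and $\ell$ part of the input, \citet{HNR25} showed that a guarantee $\beta$ for fixed weights yields a guarantee $(1-\eps)\beta$ on a whole parameter polytope.
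This gave them an approximation scheme for partition matroids, but only a constant factor for graphic matroids.
We ask for which graphs an approximation scheme exists, and we answer this question for all minor-closed classes, with the negative answer resting on the hardness result above.

\medskip
In detail, fix a graph $H$ and consider multigraphs without an $H$-minor, with arbitrary weights and costs.
For every fixed $0<\eps<1$, we compute in polynomial time a strategy that respects the budget and achieves at least $1-\eps$ times the largest possible increase (Theorem~\ref{thm:max}).
We also compute a strategy that achieves a prescribed increase at no more than $1+\eps$ times the smallest possible cost (Theorem~\ref{thm:min}).
The first result extends to any fixed number of parameters (Theorem~\ref{thm:param}).
To our knowledge, no approximation scheme for any of these problems was known even on planar graphs.

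The closest earlier result is the PTAS of \citet{BFH19} for minimum $k$-cut on minor-free graphs.
They use separators to show that a cut into boundedly many components can be almost as cost-efficient as an arbitrary one, and then choose such cuts greedily.
We build on this idea.
Minimum $k$-cut corresponds to two distinct weights, so that components are counted in a single graph.
With arbitrary weights, components are counted in a whole chain of threshold graphs, and one deletion affects many of them.
Two difficulties arise.
\begin{enumerate}
\item The Lagrangian relaxation returns an efficient set of edges that may be far too expensive. It has to be split into small parts, with little loss summed over all thresholds. We do this with a single weighted minor, whose vertices are components taken at different thresholds.
\item Splitting is only possible if no deleted edge stays useful over a long range of thresholds. Such edges have to be found separately, although there may be many of them and the threshold graphs may have exponentially many affordable cuts. We enumerate them with a packing of Steiner forests.
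\end{enumerate}
The Lagrangian relaxation is that of \citet{Z15} and \citet{LS17}, and the latter also round it along the laminar family of threshold components.
Fixing some deletions in advance is a standard device for knapsack problems, and initial deletions are used by \citet{LWWY26} as well.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:framework} derives both approximation schemes from the splitting theorem, which is proved in Section~\ref{sec:split}.
Section~\ref{sec:app} treats the total weight, minimum $k$-cut, and the multi-parametric problem.

\section{Preliminaries}\label{sec:prelim}

Graphs may have parallel edges but no loops.
A graph is \emph{$H$-minor-free} if its underlying simple graph has no $H$-minor.
The graph $H$ is fixed throughout, and constants in $\mathcal{O}(\cdot)$ may depend on it.
We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $N$ for the encoding length of the input.
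Accuracies such as $\eps$ are taken to be reciprocals of integers.

\textbf{Interdicting spanning trees.}
An instance consists of a connected graph $G=(V,E)$, rational weights $w(e)$ of any sign, and costs $c(e)\in\N_{>0}\cup\{\infty\}$.
Edges of infinite cost are \emph{protected}.
The other edges are \emph{deletable} and form the set $D$.
For $F\subseteq D$, let $y_F$ be the weight of a minimum spanning tree of $G-F$, or $\infty$ if $G-F$ is disconnected.
The \emph{gain} of $F$ is $g(F)=y_F-y_\emptyset$.

\begin{problem}[Interdiction problem]\label{prob:max}
Given a budget $B\in\N_{>0}$ that is smaller than the cost of every cut of $G$, maximize $g(F)$ subject to $c(F)\le B$.
The optimal value is denoted by $\OPT$.
\end{problem}

\begin{problem}[Blocker problem]\label{prob:min}
Given a rational number $\Delta$ with $0<\Delta\le g(D)$, minimize $c(F)$ subject to $g(F)\ge\Delta$.
\end{problem}

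The condition on $B$ only excludes instances of infinite value, which a minimum cut computation detects.
In Problem~\ref{prob:min}, a set that disconnects $G$ is feasible.

\begin{remark}
Problem~\ref{prob:max} is $\mathsf{NP}$-hard already on a path with doubled edges, where it contains the knapsack problem.
With unit costs, parallel edges are essential: a simple $H$-minor-free graph has a vertex of bounded degree, which bounds the budget.
\end{remark}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The weights of the input instance and $\Delta$ are integers.
\item The protected edges form a connected spanning subgraph.
\end{enumerate}
\end{assumption}

Let $G_t$ be the spanning subgraph of the edges of weight at most $t$. We refer to $t$ as \emph{time}.
Let $\kappa_t(F)$ be the number of components of $G_t-F$.
A minimum spanning tree of $G-F$ has exactly $\kappa_t(F)-1$ edges of weight greater than $t$. Hence,
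\begin{equation}\label{eq:gain}
g(F)=\int_{-\infty}^{\infty}\bigl(\kappa_t(F)-\kappa_t(\emptyset)\bigr)\,dt .
\end{equation}

Assumption~\ref{ass} is no restriction.
Part (a) is obtained by scaling.
For part (b), give every edge a protected parallel edge of weight $w_{\max}+\Delta$, where $w_{\max}$ is the largest weight and $\Delta=0$ in Problem~\ref{prob:max}.
This keeps the graph $H$-minor-free and does not change the gain of a set that leaves the original graph connected.
By \eqref{eq:gain}, every other set has gain at least $\Delta$ afterwards.
From now on, all gains are finite.

\textbf{Capped instances.}
For disjoint $X,P\subseteq D$, let $g(P\mid X)=g(X\cup P)-g(X)$. This is the gain of $P$ in $G-X$.

\begin{definition}
Let $\tau>0$.
An instance is \emph{$\tau$-capped} if every deletable edge $e$ has a protected parallel edge of weight $w(e)+\tau$.
The \emph{$\tau$-cap} of an instance is obtained by adding these edges.
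The gain of $P$ in the $\tau$-cap of $G-X$ is denoted by $g_\tau(P\mid X)$.
\end{definition}

A $\tau$-capped instance stays $\tau$-capped when deletable edges are removed.

\begin{lemma}\label{lem:basic}
Let $X,P\subseteq D$ be disjoint and $\tau>0$.
\begin{enumerate}
\item The functions $g(\cdot\mid X)$ and $g_\tau(\cdot\mid X)$ are non-decreasing, supermodular, and zero at $\emptyset$. In particular, they are superadditive on disjoint sets. Moreover, $g_\tau(P\mid X)\le g(P\mid X)$.
\item If the ends of every $e\in P$ are connected in $G_{w(e)+\tau}-X-P$, then $g_\tau(P\mid X)=g(P\mid X)$.
\item Let $S\subseteq V$, $t\in\R$, and $0<s\le\tau$. Suppose that $P$ contains all edges of $G_{t+s}-X$ in $\delta(S)$, and that one of them has weight at most $t$. Then $g_\tau(P\mid X)\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\kappa_t(F)$ is $|V|$ minus the rank of $E(G_t)\setminus F$, so it is non-decreasing and supermodular in $F$.
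Now use \eqref{eq:gain}.
The edges added by the cap are parallel to lighter edges of $G-X$.
Thus, they do not change the tree weight before $P$ is deleted and cannot raise it afterwards. This proves (a).

In (b), the ends of every added edge are already connected in $G-X-P$ at the time it appears, so no number of components changes.

In (c), let $t_0\le t$ be the smallest weight of an edge of $G-X$ in $\delta(S)$.
Added edges in $\delta(S)$ have weight at least $t_0+\tau$.
At every time in $[t_0,t_0+s)$, some edge therefore leaves $S$ before $P$ is deleted, and none does afterwards.
The integrand in \eqref{eq:gain} is at least one on this interval.
\end{proof}

A supermodular function can be maximized in polynomial time \citep{GLS88}.
By binary search, the same holds for the ratio $g(P\mid X)/c(P)$ over non-empty sets $P$.

\section{The approximation framework}\label{sec:framework}

The excluded minor enters only through the following theorem, whose proof is the subject of Section~\ref{sec:split}.

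\begin{theorem}[Splitting]\label{thm:split}
For every $0<\eta<1$, there is a number $L=L(\eta)\in\mathcal{O}(\eta^{-3})$ with the following property.
Given a $\tau$-capped $H$-minor-free instance and a set $R\subseteq D$, one can compute in time $N^{\mathcal{O}(1/\eta)}$ pairwise disjoint sets $P_1,\dots,P_r\subseteq R$ with
\[
\sum_{i=1}^r\min\{g(P_i),\,L\tau\}\ \ge\ (1-\eta)\,g(R).
\]
\end{theorem}

We first solve capped instances up to an additive error.
We then show how to find the edges for which capping would lose too much.

\begin{lemma}\label{lem:capped}
Given a $\tau$-capped $H$-minor-free instance and $b\ge0$, one can compute in time $N^{\mathcal{O}(1/\eta)}$ a set $P\subseteq D$ with $c(P)\le b$ and
\[
g(P)\ \ge\ (1-\eta)\max\{g(F)\colon c(F)\le b\}-L\tau .
\]
\end{lemma}

\begin{proof}
If $c(D)\le b$, return $D$.
Otherwise, let $U_0=\emptyset$.
As long as $U_{i-1}\ne D$, choose a non-empty $R_i\subseteq D\setminus U_{i-1}$ that maximizes $\sigma_i=g(R_i\mid U_{i-1})/c(R_i)$, and set $U_i=U_{i-1}\cup R_i$.
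Since $R_i\cup R_{i+1}$ was a candidate in step $i$, we have $\sigma_i\ge\sigma_{i+1}\ge0$.
By supermodularity, every $F\subseteq D$ satisfies
\[
g(F)=\sum_i g(F\cap R_i\mid F\cap U_{i-1})\le\sum_i g(F\cap R_i\mid U_{i-1})\le\sum_i\sigma_i\,c(F\cap R_i).
\]
Let $j$ be the index with $c(U_{j-1})\le b<c(U_j)$.
Put $U=U_{j-1}$, $R=R_j$, and $\beta=(b-c(U))/c(R)\in[0,1)$.
As the $\sigma_i$ are non-increasing,
\begin{equation}\label{eq:upper}
g(F)\le g(U)+\beta\,g(R\mid U)\qquad\text{whenever }c(F)\le b.
\end{equation}

Apply Theorem~\ref{thm:split} to $R$ in $G-U$, discard empty parts, and let $\gamma_i=\min\{g(P_i\mid U),L\tau\}$.
Sort the parts by non-increasing ratio $\gamma_i/c(P_i)$, and take the longest prefix of cost at most $\beta c(R)$.
Taking the fraction $\beta$ of every part is feasible for this knapsack problem, and the prefix falls short of the fractional optimum by at most one part.
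Its $\gamma$-value is therefore at least $\beta(1-\eta)g(R\mid U)-L\tau$.
Let $P$ be the union of $U$ and the prefix.
Then $c(P)\le b$, and the claim follows from superadditivity and \eqref{eq:upper}.
\end{proof}

Let $G'$ be a graph and $A\subseteq E(G')$.
The \emph{trace} $\tr(F)$ of a set $F\subseteq E(G')$ consists of the edges of $A$ whose ends lie in different components of $G'-F$.
Note that $\tr(F)\subseteq F$.
The next lemma adapts the tree packing approach of \citet{T08} to Steiner forests.
For single cuts, a related counting bound is due to \citet{FHHP11}.

\begin{lemma}\label{lem:trace}
Let $x\in[0,1]^{E(G')}$ be rational with $x(\delta(S))\ge1$ for every cut $\delta(S)$ of $G'$ that contains an edge of $A$.
For $\alpha\in\N_{>0}$, one can compute in time $N^{\mathcal{O}(\alpha)}$ a list that contains $\tr(F)$ for every $F$ with $x(F)\le\alpha$.
\end{lemma}

\begin{proof}
Call a forest of $G'$ a Steiner forest if it connects the two ends of every edge of $A$.
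The vector $x$ is feasible for the cut relaxation of the Steiner forest problem.
For all non-negative edge lengths, the algorithm of \citet{GW95} finds a Steiner forest whose length is at most twice the optimum of this relaxation.
By the decomposition theorem of \citet{CV02}, such an algorithm yields in polynomial time a convex combination of polynomially many incidence vectors of Steiner forests that is componentwise at most $2x$.

If $x(F)\le\alpha$, one of these forests $T$ has $|T\cap F|\le2\alpha$.
Let $\pi$ be the partition of the ends of the edges in $T\cap F$ according to the components of $G'-F$.
Consider an edge $uv\in A$ and the $u$--$v$ path in $T$.
If the path avoids $T\cap F$, then $uv\notin\tr(F)$.
Otherwise, let $u'$ and $v'$ be its first and last vertex incident with an edge of $T\cap F$.
In $G'-F$, the vertex $u$ is connected to $u'$, and $v$ to $v'$.
So $uv\in\tr(F)$ if and only if $\pi$ separates $u'$ from $v'$.
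Thus, $\tr(F)$ is determined by $T$, $T\cap F$, and $\pi$, and we try all $N^{\mathcal{O}(\alpha)}$ possibilities.
\end{proof}

\textbf{The interdiction problem.}
Fix $\tau>0$.
For $F\subseteq D$, let $Q_t(F)$ be the set of edges of $G_t$ whose ends lie in different components of $G_{t+\tau}-F$.

\begin{lemma}\label{lem:list}
Given $t$, $\tau$, and $K\in\N_{>0}$, one can compute in time $N^{\mathcal{O}(K)}$ a list $\mathcal{L}_t$ with the following property.
If $\OPT\le K\tau$, then $\mathcal{L}_t$ contains $Q_t(F)$ for every $F$ with $c(F)\le B$.
\end{lemma}

\begin{proof}
Let $G'=G_{t+\tau}$, $A=E(G_t)$, and initially $A_0=\emptyset$.
As long as $G'$ has a cut of cost at most $B/(K+1)$ that contains an edge $e\in A$ and no edge of $A_0$, add $e$ to $A_0$.
Such cuts are found by minimum cut computations.

Suppose that $K+1$ edges $e_1,\dots,e_{K+1}$ are added, and let $F'$ be the union of their cuts.
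Then $c(F')\le B$.
For $s\in[t,t+\tau]$, insert $e_1,\dots,e_{K+1}$ into $G_s-F'$ in this order.
When $e_i$ is inserted, it is the only edge present in the $i$-th cut, so it joins two components.
By \eqref{eq:gain}, $\OPT\ge g(F')\ge(K+1)\tau$.
In this case, we stop and return the empty list.

Otherwise, $|A_0|\le K$.
Set $x_e=1$ for $e\in A_0$, and $x_e=\min\{1,(K+1)c(e)/B\}$ for the other edges of $G'$.
A cut that contains an edge of $A$ meets $A_0$ or costs more than $B/(K+1)$, so its $x$-value is at least one.
If $c(F)\le B$, then $x(F\cap E(G'))\le2K+1$, and $Q_t(F)$ is the trace of $F\cap E(G')$.
Now apply Lemma~\ref{lem:trace}.
\end{proof}

\begin{algorithm}[ht]
\KwIn{An $H$-minor-free instance of Problem~\ref{prob:max} and $0<\eps<1$.}
\KwOut{A set $F$ with $c(F)\le B$ and $g(F)\ge(1-\eps)\OPT$.}
Set $\eta\leftarrow\eps/2$ and $K\leftarrow\lceil 8L(\eta)/\eps\rceil$, and record the empty set\;
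\For{each $\Omega\in\{1,2,4,\dots\}$ with $\Omega\le2g(D)$}{
  Set $\tau\leftarrow\Omega/K$ and $\mathcal{T}\leftarrow\{\tau\lceil w(e)/\tau\rceil\colon e\in E\}$\;
  Compute the list $\mathcal{L}_t$ of Lemma~\ref{lem:list} for each $t\in\mathcal{T}$\;
  \For{each union $Q$ of at most $K$ sets from these lists with $c(Q)\le B$}{
    Apply Lemma~\ref{lem:capped} to the $2\tau$-cap of $G-Q$ with $b=B-c(Q)$ to obtain $P$\;
    Record $Q\cup P$\;
  }
}
\Return{a recorded set of largest gain}\;
\caption{An approximation scheme for Problem~\ref{prob:max}}
\label{alg:max}
\end{algorithm}

\begin{theorem}\label{thm:max}
On $H$-minor-free graphs, Algorithm~\ref{alg:max} computes a set $F$ with $c(F)\le B$ and $g(F)\ge(1-\eps)\OPT$ in time $N^{\mathcal{O}(\eps^{-8})}$.
\end{theorem}

\begin{proof}
Every recorded set respects the budget.
We may assume $\OPT>0$, and then $\OPT\ge1$ by integrality.
Consider the iteration with $\OPT\le\Omega<2\,\OPT$.
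Let $F^*$ be optimal and $Q=\bigcup_{t\in\mathcal{T}}Q_t(F^*)\subseteq F^*$.

If $Q_t(F^*)\ne\emptyset$, the integrand of $g(F^*)$ in \eqref{eq:gain} is at least one on $[t,t+\tau)$.
These intervals are disjoint for different $t\in\mathcal{T}$, and $g(F^*)\le K\tau$.
So at most $K$ of the sets $Q_t(F^*)$ are non-empty, and the algorithm examines $Q$ by Lemma~\ref{lem:list}.

Let $e\in F^*\setminus Q$ and $t=\tau\lceil w(e)/\tau\rceil$.
The edge $e$ belongs to $G_t$ but not to $Q_t(F^*)$.
Its ends are thus connected in $G_{t+\tau}-F^*$, and hence in $G_{w(e)+2\tau}-F^*$.
Lemma~\ref{lem:basic}(b) gives $g_{2\tau}(F^*\setminus Q\mid Q)=\OPT-g(Q)$.
Since $c(F^*\setminus Q)\le B-c(Q)$, Lemmas~\ref{lem:basic}(a) and~\ref{lem:capped} yield
\[
g(Q\cup P)\ \ge\ g(Q)+(1-\eta)\bigl(\OPT-g(Q)\bigr)-2L\tau\ \ge\ \Bigl(1-\eta-\frac{4L}{K}\Bigr)\OPT\ \ge\ (1-\eps)\OPT .
\]
There are $N^{\mathcal{O}(K^2)}$ sets $Q$, and $K\in\mathcal{O}(\eps^{-4})$.
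\end{proof}

\textbf{The blocker problem.}
Here the gain must be reached exactly, and a small missing amount may be expensive to obtain.
We therefore let the cap depend on a price per unit of cost, which is lowered step by step.

Let $\eta=\eps/8$, $L=L(\eta)$, and $K=\lceil16L/\eps\rceil$.
For an estimate $B$ of the optimal cost, define
\[
u=B/K,\qquad \sigma_j=(1-\eta)^j g(D),\qquad \tau_j=\sigma_j u\qquad(j=0,\dots,J),
\]
where $J$ is the first index with $\sigma_JB<1$.
Call $X\subseteq D$ \emph{$j$-stable} if $g_{2\tau_j}(P\mid X)\le\sigma_j\,c(P)$ for all $P\subseteq D\setminus X$.
Supermodular maximization decides stability.
Every set is $0$-stable, because all costs are at least one.

\begin{lemma}\label{lem:step}
If $X$ is not $j$-stable, one can compute in time $N^{\mathcal{O}(1/\eta)}$ a non-empty set $P\subseteq D\setminus X$ with $c(P)\le4Lu$ and
\begin{equation}\label{eq:core}
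g(X\cup P)-g(X\cup P')\ \ge\ (1-\eta)\,\sigma_j\,c(P\setminus P')\qquad\text{for all }P'\subseteq P.
\end{equation}
\end{lemma}

\begin{proof}
Compute $R$ with $g_{2\tau_j}(R\mid X)>\sigma_jc(R)$, and apply Theorem~\ref{thm:split} to $R$ in the $2\tau_j$-cap of $G-X$.
The parts are disjoint subsets of $R$, so one of them satisfies
\[
\min\{g_{2\tau_j}(P_i\mid X),\,2L\sigma_ju\}>(1-\eta)\,\sigma_j\,c(P_i).
\]
Hence, $c(P_i)\le4Lu$.
Choose $P\subseteq P_i$ maximizing $g(P\mid X)-(1-\eta)\sigma_jc(P)$.
The value at $P_i$ is positive, so $P\ne\emptyset$.
Comparing $P$ with its subsets gives \eqref{eq:core}.
\end{proof}

A \emph{run} from $Q\subseteq D$ starts with $X_0=Q$.
In phase $j=1,\dots,J$, it adds sets from Lemma~\ref{lem:step} to the current set until this set is $j$-stable. The result is called $X_j$.
There are at most $|D|$ additions in total.

The run also defines the \emph{children} of $Q$.
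For every $j\in\{0,\dots,J\}$ and $e\in D\setminus X_j$, put
\begin{equation}\label{eq:child}
t=w(e)+\tau_j,\qquad G'=G_{t+\tau_j}-X_j,\qquad A=E(G_t-X_j),\qquad x_f=\min\{1,c(f)/u\}.
\end{equation}
Consider a cut of $G'$ that contains an edge of $A$ and has finite cost.
By Lemma~\ref{lem:basic}(c), its value under $g_{2\tau_j}(\cdot\mid X_j)$ is at least $\tau_j$.
By stability, it costs at least $\tau_j/\sigma_j=u$.
So $x$ satisfies the hypothesis of Lemma~\ref{lem:trace}, which we apply with $\alpha=K$.
For every set $Z\subseteq D$ in the resulting list, $Q\cup Z$ is a child of $Q$.

\begin{algorithm}[ht]
\KwIn{An $H$-minor-free instance of Problem~\ref{prob:min} and $0<\eps<1$.}
\KwOut{A set of gain at least $\Delta$ and cost at most $1+\eps$ times the optimum.}
\For{each $B\in\{1,2,4,\dots\}$ with $B\le2c(D)$}{
  Set $\mathcal{Q}\leftarrow\{\emptyset\}$\;
  \For{$d=0,\dots,K$}{
    Perform a run from each $Q\in\mathcal{Q}$, recording $Q$ and the set after each addition\;
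    Replace $\mathcal{Q}$ by the set of all children of its members\;
  }
}
\Return{a cheapest recorded set of gain at least $\Delta$}\;
\caption{An approximation scheme for Problem~\ref{prob:min}}
\label{alg:min}
\end{algorithm}

\begin{theorem}\label{thm:min}
Let $B^*$ be the optimal cost in Problem~\ref{prob:min}.
On $H$-minor-free graphs, Algorithm~\ref{alg:min} computes a set $F$ with $g(F)\ge\Delta$ and $c(F)\le(1+\eps)B^*$ in time $N^{\mathcal{O}(\eps^{-8})}$.
\end{theorem}

\begin{proof}
Let $F^*$ be optimal, and consider the iteration with $B^*\le B<2B^*$.
Call $Q\subseteq F^*$ \emph{good} if its run has the following property: for every $j$ and every $e\in F^*\setminus X_j$, the ends of $e$ are connected in $G_{w(e)+2\tau_j}-X_j-F^*$.

We first show that the algorithm encounters a good set.
Suppose that $Q\subseteq F^*$ violates the property for $j$ and $e$, and use the notation \eqref{eq:child}.
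Let $Z$ be the trace of $F^*\cap E(G')$.
As $x(F^*\cap E(G'))\le B^*/u\le K$, the set $Q\cup Z$ is a child of $Q$. Also, $Z\subseteq F^*\setminus X_j\subseteq F^*\setminus Q$.
Let $S$ be the component of $G'-F^*$ containing one end of $e$.
Then $Z$ contains all edges of $G_{w(e)+\tau_j}-X_j$ in $\delta(S)$, and $e$ is one of them.
By Lemma~\ref{lem:basic}(c), $g_{2\tau_j}(Z\mid X_j)\ge\tau_j$, and stability gives $c(Z)\ge u$.
Thus, a subset of $F^*$ that is not good has a child in $F^*$ whose cost is larger by at least $u$.
Since $c(F^*)\le Ku$, a good set is reached from $\emptyset$ in at most $K$ steps.

Now consider the run from a good set $Q$.
By Lemma~\ref{lem:basic}(b) and stability,
\begin{equation}\label{eq:one}
g(X_j\cup F^*)=g(X_j)+g_{2\tau_j}(F^*\setminus X_j\mid X_j)\ \le\ g(X_j)+\sigma_j\,c(F^*\setminus X_j).
\end{equation}
If $P$ is added to $X$ in a phase $i\le j$, then supermodularity, \eqref{eq:core}, and $\sigma_i\ge\sigma_j$ give
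\[
g(X\cup P\cup F^*)-g(X\cup F^*)\ \ge\ g(X\cup P)-g\bigl(X\cup(P\cap F^*)\bigr)\ \ge\ (1-\eta)\,\sigma_j\,c(P\setminus F^*).
\]
We sum over these additions and use $Q\subseteq F^*$ to obtain
\begin{equation}\label{eq:two}
g(X_j\cup F^*)\ \ge\ \Delta+(1-\eta)\,\sigma_j\,c(X_j\setminus F^*).
\end{equation}
Together, \eqref{eq:one} and \eqref{eq:two} imply
\begin{equation}\label{eq:three}
g(X_j)\ \ge\ \Delta+\sigma_j\bigl((1-\eta)\,c(X_j)-B^*\bigr).
\end{equation}
By \eqref{eq:core} with $P'=\emptyset$, each addition in phase $j+1$ gains at least $(1-\eta)^2\sigma_j$ per unit of cost.
Every set $X$ recorded in that phase therefore satisfies
\[
g(X)\ \ge\ \Delta+\sigma_j\bigl((1-\eta)^2c(X)-B^*\bigr).
\]

If the run reaches cost $B^*/(1-\eta)^2$, let $X$ be the first recorded set that does so.
Then $X\ne Q$, $g(X)\ge\Delta$, and
\[
c(X)\ \le\ \frac{B^*}{(1-\eta)^2}+4Lu\ \le\ (1+4\eta)B^*+\frac{8L}{K}B^*\ \le\ (1+\eps)B^*.
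\]
Otherwise, $X_J$ satisfies the same cost bound, and \eqref{eq:three} gives $g(X_J)\ge\Delta-\sigma_JB^*>\Delta-1$.
By integrality, $g(X_J)\ge\Delta$.

Finally, $J\in\mathcal{O}(N/\eps)$, every set has $N^{\mathcal{O}(K)}$ children, and the depth is $K\in\mathcal{O}(\eps^{-4})$.
\end{proof}

\section{Splitting of a Single Strategy}\label{sec:split}

We now prove Theorem~\ref{thm:split}.
As time increases, the components of $G_t-R$ merge and accumulate gain.
We stop each of them just before its accumulated gain becomes large.
The stopped components partition $V$ into connected sets, so they define a minor of $G$, to which we apply a separator lemma.
The cap ensures that little gain arises between components after they have been stopped.

The separator lemma is a standard consequence of the following result of \citet{DHK05}, which goes back to \citet{B94} for planar graphs and to \citet{DeVos04}.
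There is a constant $c_H$ such that, for every $k\ge1$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $k+1$ classes, any $k$ of which induce a graph of treewidth at most $c_Hk$.

\begin{lemma}\label{lem:sep}
Consider an $H$-minor-free graph with vertex masses in $[0,\theta]$ and total mass $M$.
For $k\in\N_{>0}$, one can compute in time $N^{\mathcal{O}(k)}$ a vertex set of mass at most $2M/k$ whose removal leaves only components of mass at most $\Theta=k(c_Hk+1)\theta$.
\end{lemma}

\begin{proof}
Put the lightest of the $k+1$ classes into the separator.
Compute a rooted tree decomposition of the rest with bags of size at most $c_Hk+1$ \citep{ACP87}.
While the remaining vertices have mass greater than $\Theta$, choose a deepest node for which the remaining vertices in the bags of its subtree have mass greater than $\Theta$.
Put the remaining vertices of its bag into the separator, and set the other remaining vertices of its subtree aside.

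The vertices set aside have no neighbor among the vertices that still remain.
Each of their components lies in the subtree of a single child and so has mass at most $\Theta$.
A round removes mass greater than $\Theta$ and adds mass at most $\Theta/k$ to the separator.
All rounds together therefore add at most $M/k$.
\end{proof}

For the rest of this section, fix a $\tau$-capped $H$-minor-free instance and $R\subseteq D$, and set
\[
\theta=4\tau/\eta,\qquad k=\lceil8/\eta\rceil,\qquad L=4k(c_Hk+1)/\eta .
\]

\textbf{Atoms.}
The \emph{atoms at time $t$} are the vertex sets of the components of $G_t-R$.
Every component $C$ of $G_t$ is a disjoint union of atoms. Let $n_C$ be their number.
An atom is \emph{active} if it lies in a component with $n_C\ge2$.
By \eqref{eq:gain},
\begin{equation}\label{eq:atoms}
g(R)=\int\sum_C(n_C-1)\,dt ,
\end{equation}
where $C$ ranges over the components of $G_t$.
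For $Y\subseteq V$ and $t\in\R\cup\{\infty\}$, define
\[
\mu(Y,t)=\int_{-\infty}^{t}\#\{\text{active atoms at time $s$ contained in $Y$}\}\,ds .
\]
Since $n_C\le2(n_C-1)$ for $n_C\ge2$, pairwise disjoint sets $Y_i$ and arbitrary times $t_i$ satisfy
\begin{equation}\label{eq:mass}
\sum_i\mu(Y_i,t_i)\ \le\ 2g(R).
\end{equation}
An atom $Y$ at time $t$ is \emph{heavy} if $\mu(Y,t)\ge\theta$, and \emph{light} otherwise.

\textbf{Clusters.}
Let $Y_t(v)$ be the atom containing $v$ at time $t$.
The function $t\mapsto\mu(Y_t(v),t)$ is non-decreasing and right-continuous. It is zero for small $t$ and linear between consecutive edge weights.
We can thus compute the time $t(v)\in\R\cup\{\infty\}$ for which $Y_t(v)$ is light exactly if $t<t(v)$.
The \emph{cluster} of $v$ is $W(v)=\bigcup_{t<t(v)}Y_t(v)$.
It equals $Y_t(v)$ for all sufficiently late $t<t(v)$.

\begin{lemma}\label{lem:cluster}
The clusters partition $V$ into sets that are connected in $G$.
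On each cluster $W$, the time $t(v)$ has a common value $t(W)$, and the mass $m(W)=\mu(W,t(W))$ is at most $\theta$.
A light atom at time $t$ lies in a cluster $W$ with $t<t(W)$.
\end{lemma}

\begin{proof}
If $v'\in W(v)$, then $v$ and $v'$ have the same atom from some time before $t(v)$ on.
Hence, $t(v')=t(v)$ and $W(v')=W(v)$.
A cluster $W$ is a light atom at all sufficiently late times $t<t(W)$.
So it is connected, and $m(W)\le\theta$ follows by letting $t$ tend to $t(W)$.
The last statement holds by definition.
\end{proof}

Let $h_C$ be the number of heavy atoms in a component $C$ of $G_t$.
We will not try to separate these atoms from each other.
The next lemma bounds the resulting loss, and it is the only step in this section that uses the cap.

\begin{lemma}\label{lem:heavy}
Let $d(t)=\sum_C\max\{h_C-1,0\}$. Then $\int d(t)\,dt\le\frac{\eta}{2}\,g(R)$.
\end{lemma}

\begin{proof}
Call a heavy atom $Y$ at time $t$ a \emph{seed born at time $t$} if $t(v)=t$ for all $v\in Y$.
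A seed containing $v$ equals $Y_{t(v)}(v)$, so distinct seeds are disjoint.
By \eqref{eq:mass}, their number $q$ is at most $2g(R)/\theta$.
Every heavy atom $Y$ at time $t$ contains a seed born by time $t$, namely $Y_{t(v)}(v)$ for a vertex $v\in Y$ with smallest $t(v)$.
Let $q(t)$ be the number of seeds born by time $t$ and $h(t)$ the number of heavy atoms at time $t$.
Then $\varphi(t)=q(t)-h(t)$ lies in $[0,q]$.

Because the instance is $\tau$-capped, every component of $G_t$ is contained in one atom at time $t+\tau$.
Consequently, a heavy atom at time $t+\tau$ contains a seed born in $(t,t+\tau]$, or it contains an entire component $C$ of $G_t$ with $h_C\ge1$.
There are $h(t)-d(t)$ such components. Thus,
\[
h(t+\tau)\ \le\ q(t+\tau)-q(t)+h(t)-d(t),
\]
that is, $d(t)\le\varphi(t+\tau)-\varphi(t)$.
For all $a<b$, we conclude that
\[
\int_a^b d(t)\,dt\ \le\ \int_b^{b+\tau}\varphi(t)\,dt-\int_a^{a+\tau}\varphi(t)\,dt\ \le\ \tau q\ \le\ \frac{2\tau}{\theta}\,g(R)=\frac{\eta}{2}\,g(R).\qedhere
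\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Contract every cluster $W$ to a vertex of mass $m(W)$.
By Lemma~\ref{lem:cluster}, the resulting graph is $H$-minor-free and has masses in $[0,\theta]$.
Its total mass is at most $2g(R)$ by \eqref{eq:mass}.
Lemma~\ref{lem:sep} provides a set of \emph{separator clusters} of total mass at most $4g(R)/k\le\frac{\eta}{2}g(R)$.
The components left after their removal correspond to sets $V_1,\dots,V_r\subseteq V$.
The clusters in each $V_i$ have total mass at most $k(c_Hk+1)\theta=L\tau$.
Define
\[
P_i=\{e\in R\colon e\text{ has an end in }V_i\}.
\]
No edge joins two different sets $V_i$, so the $P_i$ are pairwise disjoint.

Fix a time $t$ and a component $C$ of $G_t$.
Let $l_{C,i}$ be the number of light atoms of $C$ that lie in $V_i$, and $z_C$ the number of those that lie in separator clusters.
By Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:count}
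n_C=\sum_i l_{C,i}+z_C+h_C .
\end{equation}
An atom contained in $V_i$ is a component of $G_t-P_i$, since every edge of $G_t$ leaving it belongs to $R$ and has an end in $V_i$.
Deleting $P_i$ thus splits $C$ into at least $1+\min\{l_{C,i},n_C-1\}$ components, and
\[
g(P_i)\ \ge\ \gamma_i:=\int\sum_C\min\{l_{C,i},\,n_C-1\}\,dt .
\]
Only components with $n_C\ge2$ contribute to $\gamma_i$.
Their light atoms are active, so they are counted in the masses of the clusters containing them.
Hence, $\gamma_i\le L\tau$.
For the same reason, $\int\sum_{C\colon n_C\ge2}z_C\,dt\le\frac{\eta}{2}g(R)$.

By \eqref{eq:count},
\[
\sum_i\min\{l_{C,i},\,n_C-1\}\ \ge\ \min\Bigl\{\sum_i l_{C,i},\ n_C-1\Bigr\}\ \ge\ (n_C-1)-z_C-\max\{h_C-1,0\}.
\]
We sum this over the components with $n_C\ge2$ and integrate over $t$.
With \eqref{eq:atoms} and Lemma~\ref{lem:heavy}, this gives
\[
\sum_i\min\{g(P_i),L\tau\}\ \ge\ \sum_i\gamma_i\ \ge\ g(R)-\frac{\eta}{2}g(R)-\frac{\eta}{2}g(R).
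\]
Apart from Lemma~\ref{lem:sep}, the construction takes time $N^{\mathcal{O}(1)}$.
\end{proof}

\section{Applications}\label{sec:app}

We apply the two schemes to the usual objective of spanning tree interdiction, to minimum $k$-cut, and to the multi-parametric problem.

\textbf{Total weight.}
If $y_\emptyset\ge0$ and $g(F)\ge(1-\eps)\OPT$, then
\begin{equation}\label{eq:total}
y_F=y_\emptyset+g(F)\ \ge\ (1-\eps)(y_\emptyset+\OPT).
\end{equation}

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal{G}$ be a minor-closed class of simple graphs.
Consider the problem of maximizing $y_F$ subject to $c(F)\le B$, with non-negative weights and arbitrary costs, on multigraphs whose underlying graph lies in $\mathcal{G}$.
If $\mathcal{G}$ is not the class of all graphs, this problem has a PTAS.
Otherwise it has none, provided that the SSEH holds and $\mathsf{P}\ne\mathsf{NP}$.
\end{corollary}

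\begin{proof}
In the first case, apply Theorem~\ref{thm:max} with any $H\notin\mathcal{G}$ and use \eqref{eq:total}.
The second case is the hardness result of \citet{LWWY26} quoted in Section~\ref{sec:intro}.
\end{proof}

\textbf{Minimum $k$-cut.}
Give all edges of a connected graph the weight zero, and take the $1$-cap.
Then $g(F)+1$ is the number of components that remain when $F$ is deleted from the original graph.
With $\Delta=k-1$, Theorem~\ref{thm:min} thus specializes to the result of \citet{BFH19} that minimum $k$-cut has a PTAS on $H$-minor-free graphs.

\textbf{Multi-parametric interdiction.}
Let every weight $w(e,\lambda)$ be an affine function, with rational coefficients of any sign, of a vector $\lambda$ from a polytope $\Lambda\subseteq\R^p$ given by rational inequalities.
Costs and budget are as in Problem~\ref{prob:max} and do not depend on $\lambda$.
We write $y_F(\lambda)$ and $g_\lambda(F)$ for the tree weight and the gain at $\lambda$.

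For unit costs, the total weight, and non-negative data, a PTAS follows by using Theorem~\ref{thm:max} as the oracle in the framework of \citet{HNR25}.
The following argument also covers the gain, arbitrary costs, and arbitrary signs.
It combines their decomposition of $\Lambda$ with a geometric grid as in \citet{HHRT22}.

\begin{theorem}\label{thm:param}
Fix $H$, $p$, and $0<\eps<1$.
On $H$-minor-free graphs, one can compute in polynomial time a set $\mathcal{S}$ of strategies of cost at most $B$ such that, for every $\lambda\in\Lambda$, some $F\in\mathcal{S}$ satisfies
\[
g_\lambda(F)\ \ge\ (1-\eps)\max\{g_\lambda(F')\colon c(F')\le B\}.
\]
If $y_\emptyset(\lambda)\ge0$, the same $F$ is $(1-\eps)$-approximate for the total weight at $\lambda$.
\end{theorem}

\begin{proof}
The hyperplanes $w(e,\lambda)=w(f,\lambda)$ cut $\Lambda$ into polynomially many polytopes.
On each of them, one fixed order of the edges sorts the weights.
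By Kruskal's algorithm, $g_\lambda(F)$ is affine in $\lambda$ there, for every $F$ with $c(F)\le B$.
As $p$ is fixed, we can enumerate all tuples $(v_0,\dots,v_p)$ of vertices of a common polytope.
By Carath\'eodory's theorem, every $\lambda\in\Lambda$ is a convex combination $\sum_j\xi_jv_j$ for one such tuple, and then
\[
g_\lambda(F)=\Gamma_\xi(F):=\sum_{j=0}^p\xi_j\,g_{v_j}(F).
\]
We can compute a number $M$ of polynomial encoding length such that all values $g_{v_j}(F)$ with $c(F)\le B$ lie in $\{0\}\cup[1/M,M]$.
Let $\eta=\eps/3$, and let $I$ be the first integer with $(1-\eta)^I\le\eta/((p+1)M^2)$.
For every tuple and every non-zero vector $\xi'$ with entries in $\{0\}\cup\{(1-\eta)^i\colon0\le i\le I\}$, run Algorithm~\ref{alg:max} with accuracy $\eta$ at the point $\sum_j\xi'_jv_j/\sum_j\xi'_j$.
Its output is $(1-\eta)$-approximate for $\Gamma_{\xi'}$.
Let $\mathcal{S}$ be the set of all outputs.

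Now consider a vector $\xi$ as above.
Set $\xi_j=0$ whenever $g_{v_j}$ vanishes on all strategies within the budget. This does not change $\Gamma_\xi$ on these strategies.
If $\xi$ becomes zero, every strategy is optimal.
Otherwise, scale $\xi$ so that its largest entry is one, which does not affect approximation ratios.
The optimum $\Gamma^*$ of $\Gamma_\xi$ is then at least $1/M$.
Round each entry of $\xi$ down to the grid to obtain $\xi'$.
Every strategy $F$ within the budget satisfies
\[
\Gamma_\xi(F)\ \ge\ \Gamma_{\xi'}(F)\ \ge\ (1-\eta)\,\Gamma_\xi(F)-\eta/M .
\]
The output for $\xi'$ therefore has $\Gamma_\xi$-value at least $(1-\eta)(1-2\eta)\Gamma^*\ge(1-\eps)\Gamma^*$.
The statement on the total weight follows from \eqref{eq:total}.
\end{proof}

With unit costs and $B=\ell$, a strategy can be filled up to exactly $\ell$ edges without lowering its value.

\begin{corollary}
Fix $H$ and the number of parameters.
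Multi-parametric minimum spanning tree $\ell$-interdiction, with $\ell$ part of the input and weights that are non-negative on $\Lambda$, has a PTAS on $(\ell+1)$-edge-connected $H$-minor-free multigraphs.
\end{corollary}

\section{Conclusion}

On multigraphs with an excluded minor, minimum spanning tree interdiction can be approximated arbitrarily well in polynomial time.
This holds for the largest increase within a budget, for the cheapest way to a given increase, and for the multi-parametric version of the first problem with a fixed number of parameters.
If the SSEH holds and $\mathsf{P}\ne\mathsf{NP}$, the class of all graphs is the only minor-closed class on which the total weight has no PTAS.

The exponents of our running times depend on $\eps$, and we do not know whether this can be avoided.
A running time of $f(\eps)N^{\mathcal{O}(1)}$ for Problem~\ref{prob:max} would make weighted minimum $k$-cut fixed-parameter tractable in $k$ on the same graphs.
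Our proofs are also specific to graphic matroids.
It would be interesting to know which other minor-closed classes of matroids satisfy an analogue of Theorem~\ref{thm:split}.

\end{document}
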